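# On the Cost of Independent Features in Maxout Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Most initializations of a maxout network draw the pre-activation features of each layer independently from one distribution. We determine how many activation regions this can produce, assuming nothing about gradients or bias densities. With $d$ inputs and $L$ layers of fixed widths greater than $d$, the largest expected number of regions has order $K^{\lceil d/2\rceil L}$ in the rank $K$, while the maximum over all parameters has order $K^{dL}$ for widths of at least $2d$. The exponent $\lceil d/2\rceil L$ also governs the decision boundary. Once $K$ is logarithmic in the number of units, our construction attains with high probability at least the square root of the maximum, in width as well as rank, up to a constant factor per layer. For a single layer we prove two-sided bounds for every nondegenerate distribution. These give the exact order for the Gaussian, uniform and sphere initializations.

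## 1 Introduction

We study networks of maxout units (Goodfellow et al., 2013), each of which outputs the largest of $K$ affine functions, called its pre-activation features. The inputs on which the same features win form an activation region. Our question is how many regions a network can have on average if the features of each layer are independent and identically distributed (iid). Throughout, $d$ is the input dimension, $n_1,\dots,n_L$ are the hidden widths, and $N=n_1+\dots+n_L$.

**Expected number of regions.** Following Hanin and Rolnick (2019), Tseran and Montúfar (2021, Theorem 9) bounded the expected number of regions per unit volume by $O(N^dK^{3d})$. The implied constant depends on bounds $C_{\rm grad}$ for the gradients and $C_{\rm bias}$ for the conditional densities of the biases. Tseran and Montúfar (2023) estimated $C_{\rm grad}$ for Gaussian weights. For one Gaussian layer of width $n$, the 2021 paper gives the upper bound $O(n^d(\log K)^{d^2/2})$ and the lower bound $\Omega(n^d)$. It asks for results on specific distributions, including ones without a density. For Gaussian ReLU networks, Özkan and Hirsch (2026b) obtain asymptotics by Kac–Rice formulas.

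**Maximum number of regions.** Montúfar, Ren and Zhang (2022) proved that the maximum over all parameters has order $\prod_l(n_lK)^d$ for widths of at least $2d$. As in earlier work (Montúfar et al., 2014; Telgarsky, 2016), the extremal networks fold their input using carefully coordinated units. Milkert et al. (2025) and Özkan and Hirsch (2026a) consider random networks built from such folds.

**Initializations with many regions.** Tseran and Montúfar (2021, Appendix J) propose two ways of increasing the number of regions. The *sphere* initialization draws iid features from a half-sphere and maximizes the count for one unit. The *many regions* initialization makes the features of each unit dependent and maximizes the count for one layer. We show that for $d\ge2$ some departure from iid features is necessary for the latter, and we find how far iid features can go at every depth.

**Related notions.** The regions of a layer form an overlay of maximization diagrams. Overlays of random subsets of a family of functions were bounded by Setter, Sharir and Halperin (2010) in the plane and by Kaplan, Ramos and Sharir (2011) for incremental constructions. Like those results, our upper bound uses the sampling method of Clarkson and Shor (1989). Our deep example combines folding with the evenness condition for cyclic polytopes (Gale, 1963) and the familiar device of rapidly increasing weights. We have not found the lower bounds below in the literature.

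**Contributions.**

- For one layer with any nondegenerate feature distribution, we bound the expected number of regions above and below by $n^d$ times vertex counts of a single unit (Theorem 3). This settles the order for the standard initializations (Corollary 4).
- Every iid initialization has at most $\prod_l Cn_l^dK^{\lceil d/2\rceil}$ regions in expectation (Theorem 5). We construct one that attains this order in $K$ at every depth (Theorem 6).
- Among Gaussian features with arbitrary mean and covariance, the best order in $K$ is $(\log K)^{dL/2}$ (Theorem 7).
- The exponent $\lceil d/2\rceil L$ is also sharp for the pieces of the decision boundary (Theorem 8).

## 2 Maxout networks with independent features

We consider fully connected networks of rank $K\ge 2$ and put
$$n_0=d,\qquad m=\lceil d/2\rceil .$$
The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. We identify a feature $x\mapsto w\cdot x+b$ with the point $(w,b)$.

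The activation pattern at an input records, for each unit $i$, the set $J_i$ of features attaining the maximum. An activation region is the set of inputs with a given pattern. We write $R$ for the number of activation regions with nonempty interior, counted over all of $\mathbb R^d$. For almost every parameter, $R$ is the number of linear regions (Tseran and Montúfar, 2021, Lemmas 4 and 5).

**Definition 1 (iid initialization).** An *iid initialization* is given by probability distributions $\mu_l$ on $\mathbb R^{n_{l-1}+1}$, for $l=1,\dots,L$. All features are independent, and each feature of layer $l$ has distribution $\mu_l$.

The coordinates of one feature may be dependent. The He-type and sphere initializations are iid in this sense, and the many regions initialization is not.

**Definition 2 (Vertices of a unit).** A distribution $\mu$ on $\mathbb R^{d+1}$ is *nondegenerate* if every affine hyperplane has measure zero. A *vertex* of a unit with $d$ inputs is a point where $d+1$ features attain the maximum. We write $v_\mu(k)$ for the expected number of vertices of a unit with $k$ iid features from $\mu$.

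Vertices correspond to the upper facets of the convex hull of the features. A polytope in $\mathbb R^{d+1}$ with at most $k$ vertices has at most $Ck^{m}$ facets (McMullen, 1970). Thus, for nondegenerate $\mu$ and $k\ge d+1$,
$$1\le v_\mu(k)\le Ck^m. \tag{1}$$

## 3 Expected number of regions of a layer

**Theorem 3 (Two-sided bound for one layer).** *Let a layer have $d$ inputs and $n\ge d$ units of rank $K$, with iid features from a nondegenerate distribution $\mu$. Then*
$$c\,n^d\,v_\mu(dK)\;\le\;\mathbb E[R]\;\le\;C\,n^d\max_{k\le dK}v_\mu(k).$$

The proof is in Appendix A. The constants do not depend on $\mu$, and the two sides agree whenever $v_\mu$ is increasing up to a constant factor.

A single unit has at most $K$ regions but may have order $K^m$ vertices. The lower bound says that independent units turn these vertices into regions. Its main ingredient is a deterministic pivoting argument (Lemma 10). From any vertex of a maximum of affine functions, one can reach a point where the $2d$ largest functions are tied in $d$ pairs.

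**Corollary 4 (Standard initializations).** *Uniformly in $n\ge d$ and $K\ge2$, the expected number of regions of a layer has the following order.*

| Distribution of a feature | Order of $\mathbb E[R]$ |
|---|---|
| Independent centered Gaussian entries | $n^d(\log K)^{d/2}$ |
| Independent centered uniform entries | $n^d(\log K)^{d}$ |
| Uniform on the upper half-sphere | $n^dK$ |

The sphere initialization therefore misses the maximum $\Theta(n^dK^d)$ by a factor of order $K^{d-1}$. The next section shows that it has the best order among iid initializations exactly when $d\le2$.

## 4 Expected number of regions of deep networks

**Theorem 5 (Upper bound for every iid initialization).** *For all widths and all distributions $\mu_1,\dots,\mu_L$,*
$$\mathbb E[R]\le\prod_{l=1}^L C\,n_l^d K^{m}.$$

No density or moment is required. Our main example shows that the power of $K$ cannot be lowered.

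**Theorem 6 (An iid initialization with many regions).** *Let $n_1,\dots,n_L\ge d+1$. There is an iid initialization, in which every $\mu_l$ has a density, such that*
$$\mathbb E[R]\ge c\,n_L^dK^m\prod_{l=1}^{L-1}c\,\big(n_l^{1-1/K}K\big)^m$$
*and*
$$\Pr\Big[R\ge\prod_{l=1}^L c\,(n_lK)^m\Big]\ge1-CNe^{-cK}.$$

Both theorems are proved in Appendix B. For fixed widths they give
$$\sup_{\mu_1,\dots,\mu_L}\mathbb E[R]=\Theta\big(K^{\lceil d/2\rceil L}\big).$$
For even $d$, drawing the features iid thus costs exactly half of the exponent of the maximum.

The bounds also agree in the widths, up to a constant factor per layer, in two cases. One is $L=1$. The other is $d=1$ with $K\ge\log_2\max_l n_l$, where iid features attain the order of the maximum itself.

Theorem 6 also shows that independence and the existence of densities cannot replace the quantitative hypotheses of Tseran and Montúfar (2021, Theorem 9). It does not contradict their bound, which is per unit volume and contains the factor $(C_{\rm grad}C_{\rm bias})^d$.

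**Theorem 7 (Gaussian features).** *If every $\mu_l$ is Gaussian, with any mean and covariance, then*
$$\mathbb E[R]\le\prod_{l=1}^L Cn_l^d(\log K)^{d/2}.$$
*If all widths are at least $d+1$, there are centered Gaussians $\mu_l$ with densities for which*
$$\mathbb E[R]\ge n_L^d\,\big(c(\log K)^{d/2}\big)^L.$$

The proof is in Appendix B.

## 5 Expected number of pieces of the decision boundary

Append a linear layer with $M\ge2$ outputs and classify by the largest output. A *piece* of the decision boundary is a $(d-1)$-dimensional set on which the hidden pattern is constant, every hidden maximizer is unique, and two given classes tie for the maximum. We extend Definition 1 by requiring the $M$ output features to be iid as well.

**Theorem 8 (Pieces of the decision boundary).** *For every iid initialization, the expected number of pieces is at most $\binom M2\prod_{l=1}^LCn_l^dK^m$. If all hidden widths are at least $d+1$, there is an iid initialization with densities for which it is at least $\prod_{l=1}^Lc\,(n_l^{1-1/K}K)^m$.*

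The proof is in Appendix C. For fixed widths and $M$, the best order is again $K^{\lceil d/2\rceil L}$.

## 6 Discussion

For one layer, iid features tie the number of regions to the facets of a single random polytope. The Upper Bound Theorem then limits the exponent of the rank to $\lceil d/2\rceil$, and a deep network can realize this exponent in every layer.

**Limitations.** For $L\ge2$ and $d\ge2$ we do not determine the dependence on the widths. For large $K$, the exponent of each width before the last lies between $\lceil d/2\rceil$ and $d$. The distributions in Theorem 6 depend on the architecture and have very large weights. They mark the limit of iid sampling and are not proposed for training.

**Future work.** The main open problem is the exponent of the widths. It would also be interesting to find the best order when all individual weights of a layer are iid.

# Appendix

Appendix A treats one layer, Appendix B deep networks, and Appendix C the decision boundary.

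## A Proofs related to a single layer

### A.1 General position

Let $S$ be a finite set of affine functions on $\mathbb R^d$. A forest on $S$ with $j$ edges defines $j$ *ties*, namely the equations $p(x)=q(x)$ for its edges $pq$. Call $S$ *generic* if every such system has a solution set of dimension $d-j$ when $j\le d$, and no solution when $j>d$. In particular, at most $d$ ties hold at any point.

**Lemma 9 (Samples are generic).** *An iid sample from a nondegenerate distribution is almost surely generic.*

*Proof.* Fix a forest. Reveal the features so that each edge joins a new feature $p$ to a known feature $q$. If the earlier ties define a flat of positive dimension, the new tie cuts it transversally unless $\nabla p-\nabla q$ is orthogonal to it. If they define a point $x$, the new tie holds there only if $p(x)=q(x)$. In both cases the exceptional $p$ lie in an affine hyperplane. ∎

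We use the following observation repeatedly. Given the unordered set of features of several units, their assignment to the units is uniformly random among assignments with $K$ features per unit.

### A.2 The upper bound in Theorem 3

Call $x$ a *vertex of the layer* if $\sum_i(|J_i|-1)=d$ at $x$.

The closure of a full-dimensional region is a polyhedron. Its defining normals span $\mathbb R^d$, since we may take one from each of $d$ units. It therefore has an extreme point, which is a vertex of the layer. A vertex lies in the closure of at most $\prod_i|J_i|\le2^d$ such regions, and its ties involve at most $d$ units. Hence
$$\mathbb E[R]\le2^d\binom nd\mathbb E[V],$$
where $V$ is the number of vertices of a layer of $d$ units. Let $S=S_1\cup\dots\cup S_d$ be the features of these units, and put $\bar v=\max_{k\le dK}v_\mu(k)$. We show that $\mathbb E[V]\le C\bar v$.

The graphs of the features form a hyperplane arrangement in $\mathbb R^{d+1}$. Call $T\subseteq S$ *separable* if it is the set of graphs above some open cell. Let $e_k$ be the number of separable sets of size $k\ge1$.

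The closure of such a cell contains a point where $d+1$ graphs meet, with at most $k$ graphs strictly above it. Each such point borders $2^{d+1}$ cells. Now keep each feature independently with probability $1/(k+1)$. The point gives a vertex of the unit formed by the kept features with probability at least $e^{-1}(k+1)^{-d-1}$. The kept features are an iid sample of size at most $dK$, so
$$\mathbb E[e_k]\le C(k+1)^{d+1}\bar v. \tag{2}$$

Let $x$ be a vertex of the layer, let $\eta$ be the smallest of the $d$ unit outputs at $x$, and put $T=\{p\in S:p(x)\ge\eta\}$. This set is separable. It contains the $2d$ features in $J_1\cup\dots\cup J_d$, which determine $x$. For a unit $i$ with output $\eta$ we have $T\cap S_i=J_i$, which has at most $d+1$ elements. Therefore
$$V\le\sum_{T\text{ separable}}\binom{|T|}{2d}\,\mathbf 1\Big[\min_i|T\cap S_i|\le d+1\Big].$$

Condition on $S$. If $|T|=k$, then $|T\cap S_i|$ is hypergeometric with mean $k/d$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), it is at most $k/(2d)$ with probability at most $e^{-k/(2d^2)}$. The indicator thus has expectation at most $Ce^{-ck}$. With (2),
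$$\mathbb E[V]\le C\bar v\sum_{k\ge1}k^{2d}(k+1)^{d+1}e^{-ck}\le C\bar v. \qquad ∎$$

### A.3 The lower bound in Theorem 3

Let $S$ be generic. For $0\le i\le d-1$, call $x$ an *$i$-point with top set $T$* if the following hold at $x$:

1. The features in $T$ are strictly larger than those in $S\setminus T$.
2. The set $T$ is the disjoint union of $i$ pairs and a block $B$ of $d+1-i$ features.
3. Each pair is tied, the block is tied, and the block is strictly below every pair.

These conditions impose $d$ ties, so there are finitely many $i$-points. The $0$-points are the vertices of the unit formed by $S$. At a $(d-1)$-point, the $2d$ largest features are tied in $d$ pairs.

**Lemma 10 (Splitting a vertex into pairs).** *Let $S$ be generic with $|S|\ge2d$, and let $i\le d-2$. If there is an $i$-point with top set $T$, then there is an $(i+1)$-point with top set $T\cup\{r\}$ for some $r\in S\setminus T$.*

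*Proof.* Since $d+1\le|T|\le2d-1$, the polyhedron
$$P=\{x:\ q(x)\ge r(x)\text{ for all }q\in T,\ r\in S\setminus T\}$$
has defining normals that span $\mathbb R^d$. So the linear functionals bounded below on $P$ form a cone with nonempty interior. Choose one of them, $\psi$, that is nonconstant on each of the finitely many lines defined by $d-1$ ties. Among the $i$-points with top set $T$, let $x$ minimize $\psi$. Its block $B$ has size $s=d+1-i\ge3$.

Let $\Pi$ be the flat on which the $i$ pairs of $x$ are tied. It has dimension $s-1$. By genericity, $y\mapsto(q(y))_{q\in B}$ is an affine isomorphism from $\Pi$ to $\mathbb R^B/\mathbb R\mathbf 1$. For a two-element set $E\subset B$, let $u_E$ be the direction in $\Pi$ that corresponds to the indicator vector of $E$.

Since $s\ge3$, each $u_E$ is nonzero. Along the line $x+tu_E$, the old pairs, the pair $E$, and the nonempty set $B'=B\setminus E$ each stay tied. These are $i+1+(s-3)=d-1$ ties, so $\psi(u_E)\ne0$. The indicator vectors sum to a multiple of $\mathbf 1$, so $\sum_Eu_E=0$. We may therefore fix $E$ with $\psi(u_E)<0$.

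For small $t>0$, the set $B'$ is strictly below all $i+1$ pairs and strictly above $S\setminus T$. While this holds, the point $x+tu_E$ lies in $P$. Since $\psi$ is bounded below on $P$, the condition fails at a first time $t^*>0$. By genericity, exactly one further tie holds at that time.

Suppose that one of the pairs meets $B'$. We then have $i$ pairs above a block of size $s$. This is an $i$-point with top set $T$ and a smaller value of $\psi$, contrary to the choice of $x$. Hence some $r\notin T$ meets $B'$. This gives $i+1$ pairs above a block of size $s-1$, as required. ∎

*Proof of the lower bound.* Let $S$ be the set of features of $d$ units, so that $|S|=dK\ge2d$. Applying Lemma 10 repeatedly, we find that the top set of every $0$-point lies in the top set of some $(d-1)$-point. A $0$-point is determined by its top set. So the expected number of $(d-1)$-points is at least $v_\mu(dK)/\binom{2d}{d+1}$.

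Condition on $S$, fix a $(d-1)$-point, and number its pairs. The probability that pair $j$ is assigned to unit $j$ for every $j$ is at least
$$\frac{(K(K-1))^d}{(dK)^{2d}}\ge(2d^2)^{-d}.$$
In that event, each of the $d$ units has exactly two maximizers at the point. Call such a point a *crossing*. Every set of $d$ units thus has at least $c\,v_\mu(dK)$ crossings in expectation.

By genericity, all other units of the layer have unique maximizers at a crossing. Different sets of units therefore give different crossings. Near a crossing, the full-dimensional regions are the $2^d$ orthants of $d$ independent hyperplanes.

Fix a linear functional that is nonconstant on every edge of these orthants. Each crossing is its unique minimizer on one of the closed orthants and hence, by convexity, on the closure of the corresponding region. This assigns distinct regions to distinct crossings. We conclude that
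$$\mathbb E[R]\ge c\binom nd v_\mu(dK)\ge c\,n^dv_\mu(dK). \qquad ∎$$

### A.4 Proof of Corollary 4

We use three known results on the expected number of facets of the convex hull of $k$ iid points in $\mathbb R^{d+1}$. As $k\to\infty$, its order is:

- $(\log k)^{d/2}$ for standard Gaussian points (Hug et al., 2004);
- $(\log k)^d$ for uniform points in a polytope (Reitzner, 2005);
- $k$ for uniform points on the unit sphere (Buchta et al., 1985).

In the first two rows of the table, rescaling coordinates preserves upper facets. The symmetry $b\mapsto-b$ shows that half of the facets are upper facets in expectation. These rows follow from Theorem 3 and (1).

Let $\mu$ be uniform on the upper half-sphere and $\sigma$ uniform on the sphere. Under $\mu$, every feature has a region. For $k\ge d+1$, each region has a vertex, and each vertex borders $d+1$ regions. So $v_\mu(k)\ge k/(d+1)$.

For the upper bound, let $H^+$ be the open half-space above the hyperplane through $d+1$ sample points. Then
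$$v_\mu(k)=\binom k{d+1}\int(1-\mu(H^+))^{k-d-1}\,d\mu^{\otimes(d+1)}.$$
Reflection in $\{b=0\}$ maps $H^+\cap\{b<0\}$ into $H^+$, so $\mu(H^+)\ge\sigma(H^+)$. Also $\mu\le2\sigma$. Hence $v_\mu(k)\le2^{d+1}v_\sigma(k)\le Ck$, and Theorem 3 gives the last row. ∎

## B Proofs related to deep networks

### B.1 Upper bounds

*Proof of Theorem 5.* First consider one layer of $n$ units with $d$ inputs. If $\mu$ is nondegenerate, Theorem 3 and (1) give $\mathbb E[R]\le Cn^dK^m$. This includes $n<d$, since adding units cannot decrease $R$.

For arbitrary $\mu$, add independent Gaussian noise of scale $\delta$ to every parameter, and let $R_\delta$ be the new number of regions. In the original layer, the set $J_i$ on a full-dimensional region is a maximal set of identical features of unit $i$. Two such regions therefore have disjoint sets $J_i$ for some $i$.

Choose a closed ball inside each of these regions. For small $\delta$, the maximizers on the ball remain in the sets $J_i$. Different balls then meet different full-dimensional regions, so $R\le\liminf_{\delta\to0}R_\delta$. Fatou's lemma extends the bound to $\mu$.

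Now condition on the first $l-1$ layers of a deep network. On each of their full-dimensional regions they compute an affine map. Composing the features of layer $l$ with this map gives iid affine functions on $\mathbb R^d$. So each region splits into at most $Cn_l^dK^m$ full-dimensional regions in expectation. Induction on $l$ completes the proof. ∎

*Proof of the upper bound in Theorem 7.* In the preceding argument, the composed and perturbed features are Gaussian with a density. They are an affine image of a standard Gaussian sample, and affine isomorphisms preserve the number of facets. We may therefore replace (1) by $v_\mu(k)\le C(\log k)^{d/2}$. ∎

### B.2 Stacking layers

Let $\Phi\colon\mathbb R^d\to\mathbb R^n$ be a maxout layer and $A$ a $d\times n$ matrix. A *regular zero* of $A\Phi$ is a zero at which every unit has a unique maximizer and the Jacobian of $A\Phi$ is invertible. A region contains at most one regular zero. Write $Z(A\Phi)$ for the number of regular zeros.

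Given layers $\Phi_l\colon\mathbb R^d\to\mathbb R^{n_l}$, matrices $A_l$ and a number $\beta>0$, form the network with layers
$$\phi_1=\Phi_1,\qquad \phi_l(y)=\Phi_l(\beta A_{l-1}y)\quad(l\ge2).$$
For an input $x$, put $x^{(1)}=x$ and $x^{(l+1)}=\beta A_l\Phi_l(x^{(l)})$. Layer $l$ of the network has the pattern of $\Phi_l$ at $x^{(l)}$.

**Lemma 11 (Stacking).** *Let $z_l$ be a regular zero of $A_l\Phi_l$ for $l=1,\dots,k$, and let $z\in\mathbb R^d$. For all large $\beta$, there is an input such that $x^{(k+1)}=z$ and $x^{(l)}$ lies in the region of $z_l$ for every $l\le k$. Near this input, $x\mapsto x^{(k+1)}$ is affine and invertible.*

*Proof.* Let $D_l$ be the Jacobian of $A_l\Phi_l$ at $z_l$. Define the points backwards by
$$x^{(k+1)}=z,\qquad x^{(l)}=z_l+\beta^{-1}D_l^{-1}x^{(l+1)}.$$
As $\beta\to\infty$, each $x^{(l)}$ with $l\le k$ tends to $z_l$. For large $\beta$ it lies in the open region of $z_l$, where $\beta A_l\Phi_l(y)=\beta D_l(y-z_l)$. So these points satisfy the forward recursion, and each step is locally affine and invertible. ∎

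**Lemma 12 (Transfer to an iid initialization).** *Let $\Phi_1,\dots,\Phi_L$ be independent layers, each with iid features from a nondegenerate distribution. Fix the matrices $A_l$ and put*
$$W=R(\Phi_L)\prod_{l<L}Z(A_l\Phi_l).$$
*For every $\varepsilon>0$, there is an iid initialization with densities, coupled with the $\Phi_l$, such that $\Pr[R\ge W]\ge1-\varepsilon$. If the features of the $\Phi_l$ are centered Gaussian, so is this initialization.*

*Proof.* The stacked network has an iid initialization, since a feature $(w,b)$ of $\Phi_l$ becomes $(\beta A_{l-1}^{\top}w,b)$ for $l\ge2$. Apply Lemma 11 with $k=L-1$, taking one point $z$ from each full-dimensional region of $\Phi_L$. For all large $\beta$, this gives $W$ inputs with distinct patterns and unique maximizers.

Choose a deterministic $\beta$ for which this holds with probability at least $1-\varepsilon/2$. Then add independent centered Gaussian noise to all parameters. If the noise is small enough, these inputs keep their patterns, except with probability $\varepsilon/2$. ∎

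Since $W\le K^N$, taking $\varepsilon$ small gives $\mathbb E[R]\ge\frac12\mathbb E[W]$.

*Proof of the lower bound in Theorem 7.* Give each $\Phi_l$ standard Gaussian features. Let $A_l$ subtract the output of unit $d+1$ from the outputs of units $1,\dots,d$.

Consider the maximum of all features of these $d+1$ units. A vertex of this maximum is a regular zero of $A_l\Phi_l$ if its $d+1$ features belong to different units. Given the set of features, this has probability at least $(d+1)^{-d-1}$. Hence
$$\mathbb E[Z(A_l\Phi_l)]\ge c\,v_\mu((d+1)K)\ge c(\log K)^{d/2}.$$
Corollary 4 bounds $\mathbb E[R(\Phi_L)]$ from below. Independence and Lemma 12 finish the proof. ∎

### B.3 A layer with many zeros

For $t\in[0,1]$, define the affine function
$$h_t(x)=(-t)^d+\sum_{j=1}^dx_j(-t)^{d-j}.$$
For $\lambda>0$, let $\nu_\lambda$ be the distribution of $e^{\lambda t}h_t$, where the *time* $t$ is uniform on $[0,1]$. This distribution is nondegenerate, because $e^{\lambda t}$ times a nonzero polynomial is a nonconstant analytic function. We use the same sampled times for all $\lambda$.

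Let $\Phi_\lambda$ be a layer of $n\ge d+1$ units with features from $\nu_\lambda$. Divide the units into $d+1$ groups, each of size at least $n/(2d+2)$. Let $A$ subtract the sum of the outputs in one group from the sum in each of the other $d$ groups. The zeros of $A\Phi_\lambda$ are the points where all group sums agree.

**Lemma 13 (Many regular zeros).** *There is a bounded random variable $Y$, depending only on the times, such that almost surely $Z(A\Phi_\lambda)\ge Y$ for all large $\lambda$, and*
$$\mathbb E[Y]\ge c\,(n^{1-1/K}K)^m,\qquad \Pr[Y<c(nK)^m]\le Cne^{-cK}.$$
*Moreover, for each $k\ge d+1$ we have $v_{\nu_\lambda}(k)\ge ck^m$ for all large $\lambda$.*

*Proof.* Sort the sampled times. Call a tuple $\tau_0<\dots<\tau_d$ of them *admissible* if:

- $\tau_{2a}$ and $\tau_{2a+1}$ are consecutive in the sorted list for $a=0,\dots,m-1$;
- when $d$ is even, $\tau_d$ is the largest sampled time.

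Call an admissible tuple *good* if its members belong to $d+1$ different groups and every unit not represented in it has a time below $\tau_0$. Let $Y$ be the number of good tuples.

*Step 1: Local picture at an admissible tuple.* Let $x^*$ be the point with
$$h_t(x^*)=Q(t):=\prod_{j=1}^d(\tau_j-t)\qquad\text{for all }t.$$
Then $Q(t)>0$ for $t\le\tau_0$. By admissibility, $Q(t)<0$ at every sampled time above $\tau_0$ other than $\tau_1,\dots,\tau_d$.

Divide all features by $e^{\lambda\tau_0}Q(\tau_0)$. Let $y_j$ be the normalized value of the feature with time $\tau_j$, for $j=1,\dots,d$. By the Vandermonde determinant, $y_1,\dots,y_d$ are affine coordinates on $\mathbb R^d$.

On the box $y\in[\frac12,2]^d$ we have $h_{\tau_j}(x)\to0$ for $j\ge1$ as $\lambda\to\infty$. So the box shrinks to $x^*$. Uniformly on the box, the normalized features behave as follows:

- the feature with time $\tau_0$ tends to $1$;
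- features with earlier times are eventually positive and tend to $0$, and a later one among them eventually exceeds an earlier one;
- all remaining features outside the tuple are eventually negative.

*Step 2: Good tuples give regular zeros.* Suppose the tuple is good and $\lambda$ is large. On the box, a unit represented in the tuple has that member as its unique maximizer. Every other unit has as its unique maximizer its latest feature before $\tau_0$.

The box therefore lies in one region. The normalized group sums are affine on it and converge to $1,y_1,\dots,y_d$ in some order. So $A\Phi_\lambda$ has a regular zero near $y=(1,\dots,1)$.

The point $x^*$ determines $\tau_1,\dots,\tau_d$, and hence also $\tau_0$. Different tuples thus give different zeros for large $\lambda$. This proves $Z(A\Phi_\lambda)\ge Y$.

*Step 3: Vertices of one unit.* The $d+1$ largest times always form an admissible tuple. Among the largest $s$ times there are at least $\binom{\lfloor(s-1)/2\rfloor}{m}$ admissible tuples. To see this, set the largest time aside, cut the rest into consecutive pairs, and choose $m$ pairs, adding the largest time when $d$ is even.

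A unit with $k\ge d+1$ features thus has at least $ck^m$ admissible tuples. By Step 1, each gives a different vertex near $y=(1,\dots,1)$ for large $\lambda$. Fatou's lemma proves the last assertion of the lemma.

*Step 4: Expectation of $Y$.* The $nK$ features appear in the sorted list in uniformly random order. Fix the positions of an admissible tuple. Its members belong to different groups with probability at least $(2d+2)^{-d-1}$. For the $d+1$ largest times this already makes the tuple good, so $\mathbb E[Y]\ge c$.

Put $s=\lfloor nK(2n)^{-1/K}\rfloor$, and suppose the tuple lies among the largest $s$ times. Condition on its members. Any unit not represented in it has all its times among the largest $s$ with probability at most
$$(s/nK)^K\le \frac1{2n}.$$
By a union bound, the tuple is good with probability at least $\frac12(2d+2)^{-d-1}$. With the count in Step 3,
$$\mathbb E[Y]\ge c\max\Big\{1,\binom{\lfloor(s-1)/2\rfloor}{m}\Big\}\ge c\,(n^{1-1/K}K)^m .$$

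*Step 5: Lower tail of $Y$.* By increasing $C$, we may assume that $K$ is large in terms of $d$. Except with probability $n2^{-K}$, every unit has a time outside the largest $\lfloor nK/2\rfloor$ times. Among those largest times, set the very largest aside and cut the rest into consecutive pairs. Divide these into $m$ successive runs of at least $cnK$ pairs each.

Fix a run and two different groups. The number of pairs in the run with one member in each of these groups has mean at least $cnK$. It changes by at most $2$ under a transposition of the sorted list.

A function of a uniform permutation of $q$ elements that changes by at most $2$ under transpositions falls $u$ below its mean with probability at most $e^{-u^2/(8q)}$. This is Azuma's inequality for the exposure martingale (Maurey, 1979). Hence all these counts are at least $cnK$, except with probability $Ce^{-cnK}$.

Assign two groups to each run, with no group used twice. When $d$ is even, leave out the group of the largest time. Choosing one matching pair from each run, together with the largest time when $d$ is even, gives at least $(cnK)^m$ good tuples. ∎

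*Proof of Theorem 6.* Take independent layers $\Phi_l$ and matrices $A_l$ from Lemma 13, with widths $n_l$. For large $\lambda$, the numbers $Z_l=Z(A_l\Phi_l)$ satisfy
$$\mathbb E[Z_l]\ge c\,(n_l^{1-1/K}K)^m,\qquad \Pr[Z_l<c(n_lK)^m]\le Cn_le^{-cK}.$$
Theorem 3 and the last assertion of Lemma 13 give $\mathbb E[R(\Phi_L)]\ge c\,n_L^dK^m$.

Apply Lemma 12 with small $\varepsilon$. The bound on $\mathbb E[R]$ follows from the independence of the layers. The probability bound follows from $R(\Phi_L)\ge Z_L$ and a union bound over the layers. ∎

## C Proofs related to the decision boundary

*Proof of Theorem 8.* Each full-dimensional region of the hidden layers contains at most one piece for each pair of classes. Theorem 5 gives the upper bound.

For the lower bound, use the layers $\Phi_l$ and matrices $A_l$ from the proof of Theorem 6. Let $p_1,\dots,p_M$ be iid standard Gaussian affine functions on $\mathbb R^d$. Take $p_j(x^{(L+1)})$ as the output for class $j$. These are iid features of the last hidden layer's output.

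Almost surely, there is a point $z$ at which exactly two of the $p_j$ attain the maximum, and their gradients differ. Apply Lemma 11 with $k=L$ and this $z$. For large $\beta$, we obtain $\prod_{l=1}^LZ_l$ closed balls in different hidden regions, each with the following properties:

- every hidden maximizer is unique on the ball;
- the two classes strictly exceed all other classes on the ball;
- each of the two classes strictly exceeds the other somewhere in the ball.

These properties persist under small perturbations of the parameters, and they imply that each ball meets a piece of the decision boundary. Choose $\beta$ and add Gaussian noise as in Lemma 12. The expected number of pieces is then at least
$$\frac12\prod_{l=1}^L\mathbb E[Z_l]\ \ge\ \prod_{l=1}^Lc\,(n_l^{1-1/K}K)^m. \qquad ∎$$
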